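# Frequentist Coverage of Nonparametric Bayesian Inference for Partially Identified Discrete Response Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the Gaussian process posterior for an identified set, proposed by Tamer and Walker (2026), yields valid confidence bounds. The answer depends on the effective smoothness $\bar\alpha$ of the prior and on the order $\nu$ at which the binding inequality touches zero as the covariates vary. For a Matérn prior of smoothness $\alpha>d/2$ in $d$ covariates, $\bar\alpha=\alpha$ if the length-scale is fixed and $\bar\alpha=\alpha+d/2$ if it is learned. When $\bar\alpha>\nu$, a Bernstein–von Mises theorem holds and a $1-\tau$ credible bound has limiting coverage $\Phi(z_{1-\tau}\sqrt{1+d/(2\alpha)})$. When $\bar\alpha<\nu$, coverage tends to zero, however smooth the choice probabilities are. We then give a repair that uses the same posterior draws: find the tightest inequality at each draw, and check it at the reflection of that draw through the posterior median. The resulting confidence sets are valid uniformly over the configuration of binding inequalities, and they keep the rate of the credible bound when $\bar\alpha>\nu$.

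## 1. Introduction

### 1.1. Overview.

A large class of discrete response models has an identified set of the form $\Gamma_I(p)=\{\gamma: f(x,p(x),\gamma)\ge0\text{ for all }x\}$, where $p(x)$ is the vector of choice probabilities and $f$ is known. Tamer and Walker (2026), henceforth TW, place a logistic stick-breaking Gaussian process (GP) prior on $p$ and compute the identified set at each posterior draw. This avoids discretizing the covariates, and they give conditions under which the resulting posterior is consistent. Consistency leaves open whether a reported 95% bound covers the truth. This paper answers that question. Two examples fix ideas.

**Example 1** (Conditional Moment Inequalities). Here $f$ is linear in $p$. For instance, let $Y=1,2,3$ record a success, a missing value and a failure, and let $X$ be an instrument. The success rate $\gamma$ satisfies $p_1(x)\le\gamma\le p_1(x)+p_2(x)$ for all $x$.

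**Example 2** (Sign Restrictions). Maximum score models and the dynamic panel model of Khan, Ponomareva and Tamer (2023) imply restrictions of the form $c_j(x,\gamma)<0\Rightarrow R_j(p(x))\ge0$, with $R_j$ affine and nonconstant on the simplex.

Our first result is a dichotomy for smooth models. A posterior draw fluctuates with some amplitude $\sigma_n$ over distances of order $h_n$, where $\sigma_n=h_n^{\bar\alpha}$. If the slack in the binding inequality grows like the $\nu$th power of distance, the inequality is within $\sigma_n$ of binding on a region of width $\sigma_n^{1/\nu}$. When $\bar\alpha>\nu$, this region is narrower than $h_n$ and acts as a single constraint, so the posterior of the bound is Gaussian. When $\bar\alpha<\nu$, it holds a growing number of nearly independent constraints, and almost every draw of the identified set is too small.

Under standard second-order conditions $\nu=2$. Credible bounds are then valid in all such models if and only if $\alpha>2$ for a fixed length-scale, and if and only if $\alpha+d/2>2$ for a learned one. With two covariates and TW's choice $\alpha=3/2$, a 95% bound has limiting coverage 98.3% if the length-scale is learned and zero if it is fixed. If the inequalities vary with two or more covariates only through an index, then $\nu=\infty$ and no choice of $\alpha$ helps. Undersmoothing, the usual route to coverage, can therefore destroy it.

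Our second result repairs the procedure. The *reflected posterior* requires no estimate of which inequalities bind, no moment selection threshold and no smoothness of $f$ in $(x,\gamma)$. It covers both examples, as well as moment equalities.

### 1.2. Literature.

This paper connects three literatures. The first is Bayesian inference under partial identification. Kline and Tamer (2016), Chen, Christensen and Tamer (2018), and Liao and Simoni (2019) obtain coverage when the reduced form is estimable at the parametric rate. Kline (2011), Kitagawa et al. (2020), and Kaplan and Zhuo (2021) show that ties among inequalities, or nondifferentiability more generally, separate posterior from frequentist statements. In our setting coverage can fail completely with one inequality binding at one covariate value, where the bound is a differentiable functional of $p$.

The second is the frequentist study of GP posteriors. Yang, Bhattacharya and Pati (2017) find conservative coverage for the value of a regression function at a point, and our coverage constant comes from the same variance ratio. Yoo and Ghosal (2019) cover the maximum of a regression function using inflated bands. Our analysis of the length-scale follows ideas of Wahba (1985) and Szabó, van der Vaart and van Zanten (2013). We use the equivalent kernel of Silverman (1984), and a Gaussian approximation of the kind studied by Shang and Cheng (2018), as tools.

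The third is frequentist inference for moment inequalities. Andrews and Shi (2013), Armstrong and Chan (2016), and Chetverikov (2018) control size without the smoothness that we assume. Chernozhukov, Lee and Rosen (2013) exploit smoothness, and adapt to the binding set by estimating it in a first step. The reflected posterior needs no such step. Selecting with one perturbation of the data and evaluating with the opposite one is the idea behind Rasines and Young (2023) and Leiner et al. (2025). We average over the perturbation, whose covariance differs from the sampling covariance. The proof adapts the tournament argument of Barber et al. (2021) and a randomized Lindeberg method in the spirit of Deng and Zhang (2020).

### 1.3. Outline.

Section 2 sets up the framework, Section 3 gives the coverage of credible bounds, Section 4 introduces the reflected posterior, and Section 5 concludes. All proofs are in the Appendix.

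## 2. Framework

### 2.1. Sampling Model and Prior.

Let $Y\in\{1,\dots,K\}$ and $X\in\mathcal X=[0,1]^d$. With $\Lambda$ the logistic function, define $S(b)$ for $b\in\mathbb R^{K-1}$ by $S_k(b)=\Lambda(b_k)\prod_{j<k}(1-\Lambda(b_j))$ for $k<K$, with $S_K(b)$ the remaining mass. The true choice probability is $p_0=S(b_0)$ and a draw is $p=S(B)$. We write $P$ for the sampling law and $\Pi_n$ for the posterior.

**Assumption 1** (Prior). The $B_k$ are independent, centered, unit-variance Matérn processes with smoothness $\alpha>d/2$ and length-scales $l_k\ge\underline l>0$. One of the following holds.

- *Case F (fixed).* The $l_k$ are constants.
- *Case L (learned).* The $l_k$ have independent lognormal priors restricted to $[\underline l,\infty)$. They are either integrated out or, as in TW, set to their posterior medians.

Put $\bar\alpha=\alpha$ in Case F and $\bar\alpha=\alpha+d/2$ in Case L, and define
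$$h_n=n^{-1/(2\bar\alpha+d)},\qquad \sigma_n=h_n^{\bar\alpha}=(nh_n^d)^{-1/2}.$$

**Assumption 2** (DGP). The $(Y_i,X_i)$ are i.i.d., and $X_i$ has a continuous positive density $p_X$ on $\mathcal X$. Each $b_{0,k}$ is $C^2$ and extends to the Sobolev space $H^\beta(\mathbb R^d)$ for some $\beta>\bar\alpha+d/2$. In Case L, no $b_{0,k}$ is a polynomial.

The condition on $\beta$ makes smoothing bias negligible in the interior of $\mathcal X$. The failures found below are therefore not caused by it.

### 2.2. Identified Sets and Credible Bounds.

We write $f_j(x,b,\gamma)$ for the $j$th of finitely many inequalities evaluated at $S(b)$, and set
$$F_j(x,\gamma)=f_j(x,b_0(x),\gamma),\qquad \dot f_j(x,\gamma)=\nabla_bf_j(x,b_0(x),\gamma).$$
The set $\Gamma_I(p)\subseteq\Gamma$ imposes the inequalities on a closed box $\mathcal X_0\subseteq\mathcal X$ with nonempty interior. The set $\Gamma_{n,I}(p)$ imposes them on a finite set $\mathcal X_n$, which consists of the sample covariates in $\mathcal X_0$ and possibly a nonrandom grid in $\mathcal X_0$. Let $\varrho_n$ be the largest distance from a point of $\mathcal X_0$ to $\mathcal X_n$. Then $\varrho_n=O_P((\log n/n)^{1/d})=o_P(h_n)$.

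**Assumption 3** (Smooth Model). $\Gamma\subset\mathbb R^{d_\gamma}$ is compact, $\Gamma_I(p_0)\neq\emptyset$, $f$ is $C^2$ in $(x,b,\gamma)$, $\dot f_j$ never vanishes, and $\varrho_n^2=o_P(\sigma_n)$.

For $d\le4$ the last condition holds without a grid. Taking $\mathcal X_0=\mathcal X$ then gives TW's conditional identified set.

Fix a unit vector $v$, such as a coordinate direction, and let
$$\theta_0=\max\{v'\gamma:\gamma\in\Gamma_I(p_0)\},\qquad\theta_n(p)=\sup\{v'\gamma:\gamma\in\Gamma_{n,I}(p)\},$$
with $\sup\emptyset=-\infty$. The *credible bound* $\bar\theta_n(\tau)$ is the posterior $(1-\tau)$-quantile of $\theta_n(p)$. Lower bounds correspond to $-v$.

### 2.3. Order of Contact.

We say that contact is *isolated* if the following hold.

1. The program defining $\theta_0$ has a unique solution $\gamma^*$, and $\gamma^*\in\operatorname{int}\Gamma$.
2. $F_j(x,\gamma^*)=0$ only at finitely many *binding pairs* $(z_r,j_r)$, all with $z_r\in\operatorname{int}\mathcal X_0$.
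3. The vectors $\nabla_r=\nabla_\gamma F_{j_r}(z_r,\gamma^*)$ are linearly independent.
4. For the Lagrange multipliers $\mu_r\ge0$, which solve $v+\sum_r\mu_r\nabla_r=0$, the linear functional $\dot\theta(g)=\sum_r\mu_r\dot f_{j_r}(z_r,\gamma^*)'g(z_r)$ is not zero.

**Definition 1.** Contact has *order at most* $\nu\in[2,\infty)$ if it is isolated and there is $C$ such that the following holds for all small $\delta>0$. If $v'\gamma\ge\theta_0-\delta$, $F(\cdot,\gamma)\ge-\delta$ on $\mathcal X_0$, and $F_j(x,\gamma)\le\delta$, then $j=j_r$ and $|x-z_r|\le C\delta^{1/\nu}$ for some $r$.

**Definition 2.** Contact has *order at least* $\nu\in[2,\infty]$ if there are a neighborhood $\mathcal U$ in $\Gamma$ of the set of solutions, a compact $\mathcal K\subset\operatorname{int}\mathcal X_0$, and $c,C>0$ such that the following holds for all small $\delta>0$. For each $\gamma\in\mathcal U$ with $v'\gamma\ge\theta_0-\delta$, some $j$ satisfies $F_j(\cdot,\gamma)\le C\delta$ on a connected subset of $\mathcal K$ of diameter at least $c\delta^{1/\nu}$.

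Neither definition requires convexity. Section 3.2 gives primitive conditions.

## 3. Coverage of Credible Bounds

### 3.1. General Theorem.

Let $\Phi$ be the standard normal distribution function and $z_{1-\tau}=\Phi^{-1}(1-\tau)$.

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $\tau\in(0,1)$.*

*1. Suppose contact has order at most $\nu<\bar\alpha$. Let $\hat\theta_n$ be the posterior median of $\theta_n(p)$. There are constants $\varsigma_n\asymp\sigma_n$ such that*
$$\sup_t\left|\Pi_n\big(\theta_n(p)-\hat\theta_n\le\varsigma_nt\big)-\Phi(t)\right|\overset P\to0,\qquad\frac{\hat\theta_n-\theta_0}{\varsigma_n}\Rightarrow N\Big(0,\frac{2\alpha}{2\alpha+d}\Big).$$
*Consequently,*
$$P\big(\theta_0\le\bar\theta_n(\tau)\big)\to\Phi\Big(z_{1-\tau}\sqrt{1+d/(2\alpha)}\Big).$$

*2. Suppose contact has order at least $\nu>\bar\alpha$. There is $\kappa>0$ such that*
$$\Pi_n\big(\theta_n(p)\ge\theta_0-\kappa\sigma_n\sqrt{\log n}\big)\overset P\to0.$$
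*Consequently, $P(\theta_0\le\bar\theta_n(\tau))\to0$.*

*Both parts also hold with $\theta_n(p_0)$ in place of $\theta_0$.*

The limit in Part 1 depends on neither the model nor $p_0$. Exact coverage is therefore obtained by multiplying $\bar\theta_n(\tau)-\hat\theta_n$ by $\sqrt{2\alpha/(2\alpha+d)}$. Part 2 is compatible with consistency, because the inward shift vanishes. It does, however, affect the misspecification diagnostic.

**Corollary 1.** *Suppose Assumptions 1–3 hold, $v'\gamma$ is point identified, and contact has order at least $\nu>\bar\alpha$ for both $v$ and $-v$. Then $\Pi_n(\Gamma_{n,I}(p)=\emptyset)\overset P\to1$, although the model is correctly specified.*

TW's lower hemicontinuity assumption rules out this situation.

### 3.2. Verifying the Order of Contact.

Call the model *regular* if contact is isolated, each $\nabla_x^2F_{j_r}(z_r,\gamma^*)$ is positive definite, and $v'\gamma\le\theta_0-c|\gamma-\gamma^*|^2$ on $\Gamma_I(p_0)$ for some $c>0$. These are the usual second-order conditions for a semi-infinite program.

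**Proposition 1.** *Suppose Assumptions 2 and 3 hold.*

1. *In a regular model, contact has order at most 2 and at least 2.*
2. *Suppose $d\ge2$ and $F$ depends on $x$ only through an index $a'x$, $a\ne0$. Suppose the solution $\gamma^*$ is unique and interior to $\Gamma$, and no inequality binds there at the extreme values of the index. Then contact has order at least $\infty$.*

**Corollary 2.** *Suppose Assumptions 1 and 2 hold, and let $\tau<1/2$. Then $\liminf_nP(\theta_0\le\bar\theta_n(\tau))\ge1-\tau$ for every regular model satisfying Assumption 3 if and only if $\bar\alpha>2$. If $\bar\alpha<2$, coverage tends to zero in every such model. If $\bar\alpha=2$, the infimum over such models of the upper limit of coverage is zero.*

**Example 1** (Continued). The upper bound is $\theta_0=\min_x(p_{0,1}+p_{0,2})(x)$. The model is regular if the minimizer is unique, interior and nondegenerate. Adding an irrelevant instrument makes the order of contact infinite, so coverage falls to zero for every $\alpha$.

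### 3.3. Learning the Length-Scale.

The gap between Cases F and L comes from the following result.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold in Case L. There are constants $c_k>0$ such that, with $l_{n,k}=c_kn^{d/(4\alpha(\alpha+d))}$, the marginal posterior probability of $|l_k/l_{n,k}-1|>\varepsilon$ tends to zero in probability for every $\varepsilon>0$.*

The data thus stretch the prior. This widens the effective bandwidth, but not so far that bias matters in the interior of $\mathcal X$.

## 4. The Reflected Posterior

In Part 2 of Theorem 1, the same noise picks the tightest inequality and then evaluates it. Reflection separates the two roles. Let $\hat B$ be the pointwise, coordinatewise posterior median of $B$. For a given $\gamma$:

1. Draw $B$ from the posterior, and let $(x^*,j^*)$ minimize $f_j(x,B(x),\gamma)$ over $x\in\mathcal X_n$ and $j$. Break ties by a fixed ordering.
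2. Form the reflection $B^\dagger=2\hat B-B$. The draw *accepts* $\gamma$ if $f_{j^*}(x^*,B^\dagger(x^*),\gamma)\ge0$.

Let $\pi_n^\dagger(\gamma)$ be the posterior probability of acceptance, and define
$$C_n(\tau)=\{\gamma\in\Gamma:\pi_n^\dagger(\gamma)>\tau\}.$$
Using $B$ in place of $B^\dagger$ would give the ordinary inclusion probability $\Pi_n(\gamma\in\Gamma_{n,I}(p))$.

**Assumption 4** (Implementation). $\mathcal X_0\subset(0,1)^d$. In Case L, the posterior median of $\log l_k$ is rounded to a grid with fixed, arbitrarily small spacing and an independent uniform offset, and is then plugged in.

**Assumption 5** (General Model). There is $M<\infty$ such that, for each $(x,\gamma,j)$, either $f_j(x,\cdot,\gamma)\equiv+\infty$, or $M^{-1}\le|\dot f_j(x,\gamma)|\le M$ and $\|\nabla_b^2f_j(x,b,\gamma)\|\le M$ whenever $|b-b_0(x)|\le1$.

**Theorem 2.** *Suppose Assumptions 1, 2 and 4 hold. Then*
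$$\liminf_{n\to\infty}\ \inf\ P\big(\gamma\in C_n(\tau)\big)\ge1-4\tau,$$
*where the infimum is over all models satisfying Assumption 5 with a given $M$ and all $\gamma\in\Gamma_I(p_0)$. In Case F, it may also be taken over all $p_0$ with $\max_k\|b_{0,k}\|_{H^\beta}\le M$.*

Thus $C_n(\tau/4)$ is a $1-\tau$ confidence set for each point of the identified set. Its projection gives a $1-\tau$ bound for $\theta_0$, and rejecting the model when it is empty is a test of asymptotic level $\tau$.

**Example 2** (Continued). Set $f_j=R_j(S(b))$ if $c_j(x,\gamma)<0$ and $f_j=+\infty$ otherwise. Assumption 5 holds because $S$ is a diffeomorphism onto the open simplex. No margin between $p_0(x)$ and the boundary $\{R_j=0\}$ is needed.

The next result bounds the size of $C_n(\tau)$.

**Theorem 3.** *Suppose Assumptions 1–4 hold, and let $\tau\in(0,1)$.*

1. *For some $C$, with probability tending to one, every $\gamma\in C_n(\tau)$ satisfies $F(\cdot,\gamma)\ge-C\sigma_n\sqrt{\log n}$ on $\mathcal X_n$.*
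2. *If contact has order at most $\nu<\bar\alpha$, then $\sup_{\gamma\in C_n(\tau)}v'\gamma\le\theta_0+O_P(\sigma_n)$. If there is also only one binding pair, then $\sup_{\gamma\in C_n(\tau)}v'\gamma\le\bar\theta_n(\tau)+o_P(\sigma_n)$.*

In the last case, the only first-order cost of uniform validity is the use of $\tau/4$ in place of $\tau$.

## 5. Conclusion

Credible bounds for an identified set are conservative, by a known factor, when the effective smoothness of the prior exceeds the order of contact. Their coverage vanishes when it falls short. Since the order of contact is rarely known, the reflected posterior is the safer report, and it can be computed from the same draws.

Some questions remain open. Theorem 1 does not treat contact on the boundary of the covariate space, the limit law when $\bar\alpha=\nu$, or pseudo-identified sets. We also do not know whether the factor four in Theorem 2 can be reduced.

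## Appendix A. The Reduced-Form Posterior

Throughout, $c$ and $C$ are positive constants that may change from line to line. The posterior factorizes over $k$, so in this section we fix $k$ and drop it. We identify $b_0$ with its $H^\beta$ extension. Let
$$D_i=\mathbf 1\{Y_i\ge k\},\quad\epsilon_i=\mathbf 1\{Y_i=k\}-D_i\Lambda(b_0(X_i)),\quad w_i=D_i\Lambda'(b_0(X_i)),\quad\bar w_i=E[w_i|X_i].$$
Put $\epsilon(g)=\sum_i\epsilon_ig(X_i)$ and $\omega(x)=p_X(x)E[w_i|X_i=x]$, a continuous positive function. Given all $(X_i,D_i)$, the $\epsilon_i$ are independent and centered with variance $w_i$, and $|\epsilon_i|\le D_i\le Cw_i$. Given $X_i$, residuals for different $k$ are uncorrelated.

Partition $\mathcal X$ into dyadic cubes $Q'$ of side $\rho\asymp n^{-1/(2d)}$. By Bernstein's inequality, with probability tending to one,
$$\Big|\sum_{X_i\in Q'}w_i-n\int_{Q'}\omega\Big|\le n^{7/8}\rho^d\quad\text{for all }Q',\tag{1}$$
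and likewise for $\bar w_i$. We work on this event. Lemmas 1 and 2 are deterministic and hold for either set of weights.

Let $s=\alpha+d/2>d$ and $|g|_m^2=(2\pi)^{-d}\int(m^2+|\xi|^2)^s|\hat g(\xi)|^2d\xi$, with inner product $\langle\cdot,\cdot\rangle_m$. The squared reproducing kernel norm of the prior is $\lambda|g|_m^2$, where $m=\sqrt{2\alpha}/l$ and $\lambda=c_0l^{2\alpha}$ for a constant $c_0$. Define $h$, $\sigma$ and a quadratic form on $H^s(\mathbb R^d)$ by
$$\lambda=nh^{2s},\qquad\sigma^2=(nh^d)^{-1},\qquad\|g\|_a^2=a(g,g)=\lambda|g|_m^2+\sum_iw_ig(X_i)^2.$$
Since $l\ge\underline l$, we have $m\le C$ and $h\ge\underline h\asymp n^{-1/(2s)}$. In particular,
$$\sigma^2\lambda=h^{2\alpha},\qquad n\sigma^4\le Cn^{d/s-1}\to0,\qquad\rho/h\to0.$$

For $m>0$, let $G_x$ satisfy $a(G_x,g)=g(x)$ for all $g$, and write $G(x,y)=G_x(y)$ and $G_{ij}=G(X_i,X_j)$. For a number $\omega>0$, let $\phi_\omega$ have Fourier transform $(\omega+|\xi|^{2s})^{-1}$. It represents evaluation at zero for the form $\omega\int g^2+|g|_0^2$. Scaling, and then differentiation in $\omega$, give
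$$\phi_\omega(0)=\phi_1(0)\,\omega^{-\alpha/s},\qquad\omega\int\phi_\omega^2=\frac\alpha s\,\phi_\omega(0).\tag{2}$$

**Lemma 1.** *Treat $h\in[\underline h,1]$ and $m\in(0,C]$ as free parameters. The following hold uniformly in them, and Parts 1 and 2 also hold for $m=0$.*

1. *$\|g\|_a^2=(1+o(1))\big(\lambda|g|_m^2+n\int_{\mathcal X}\omega g^2\big)$, uniformly in $g$.*
2. *If the points $x_r\in\mathcal X$ are $ch$-separated, then $\sum_rg(x_r)^2\le C\sigma^2\|g\|_a^2$. Also $|g(x)-g(y)|\le C\sigma(|x-y|/h)^{1/2}\|g\|_a$ on $\mathcal X$.*
3. *For such points, $\|\sum_rt_rG_{x_r}\|_a\asymp\sigma|t|$.*
4. *Let $g_x=\sigma^2\phi_{\omega(x)}((\cdot-x)/h)$. If $h\to0$, then $\|G_x-g_x\|_a=o(\sigma)$ uniformly on compact subsets of $(0,1)^d$.*

*Proof.* Let $[g]_Q$ be the Sobolev–Slobodeckij seminorm of order $s$ on a cube $Q$, normalized so that $[g]_{\mathbb R^d}=|g|_0$. Its square is superadditive over disjoint cubes. For $Q$ of side comparable to $h$, put $\mathcal E_Q=\int_Qg^2+h^{2s}[g]_Q^2$. Since $\alpha>1/2$, Sobolev embedding gives
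$$\sup_Qg^2+\sup_{x,y\in Q}\frac{|g(x)-g(y)|^2}{|x-y|/h}\le Ch^{-d}\mathcal E_Q.\tag{3}$$
Partition $\mathcal X$ into dyadic cubes $Q$ of this size. Approximating $g^2$ by a constant on each $Q'$ and using (1) and (3),
$$\Big|\sum_iw_ig(X_i)^2-n\int_{\mathcal X}\omega g^2\Big|\le C\big(n^{-1/8}+(\rho/h)^{1/2}\big)\,n\sum_Q\mathcal E_Q.$$
Since $n\sum_Q\mathcal E_Q\le n\int_{\mathcal X}g^2+\lambda|g|_0^2$, Part 1 follows. Hence $n\sum_Q\mathcal E_Q\le C\|g\|_a^2$ for any disjoint cubes of this size in $\mathcal X$, and (3) gives Part 2.

The upper bound in Part 3 is the dual of Part 2. For the lower bound, let $g=\sum_rt_r\varphi((\cdot-x_r)/h)$, where $\varphi$ is a smooth bump with $\varphi(0)=1$, narrow enough that the supports are disjoint. Interpolating between integer orders gives $|g|_m^2\le Ch^{d-2s}|t|^2$, so $\|g\|_a\le C|t|/\sigma$. Now use $a(\sum_rt_rG_{x_r},g)=|t|^2$.

For Part 4, take any sequence along which $\omega(x)\to\omega_*$. Part 1 and a change of variables show that $\|g_x\|_a^2/\sigma^2$ and $g_x(x)/\sigma^2$ both tend to $\phi_{\omega_*}(0)$. Because $\|G_x-g_x\|_a^2=G(x,x)-2g_x(x)+\|g_x\|_a^2$, it remains to show $\limsup G(x,x)/\sigma^2\le\phi_{\omega_*}(0)$.

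Put $\tilde g(t)=G_x(x+ht)/(\sigma\|G_x\|_a)$, so that $\tilde g(0)^2=G(x,x)/\sigma^2$. By Part 1, $\omega_*\int_Q\tilde g^2+[\tilde g]_Q^2\le1+o(1)$ on every fixed cube. Along a subsequence, $\tilde g$ converges locally uniformly and weakly in $H^s_{\rm loc}$. The limit $g$ has $\omega_*\int g^2+|g|_0^2\le1$, so $g(0)^2\le\phi_{\omega_*}(0)$. ∎

Define the bias $u$ by $a(u,g)=-\lambda\langle b_0,g\rangle_m$ for all $g$.

**Lemma 2.** *We have $\|u\|_a\le C\lambda^{1/2}$ and $\sup_{\mathcal X}|u|\le Ch^\alpha$. If $h\asymp h_n$, then $\sup_{\mathcal K}|u|=o(\sigma)$ for each compact $\mathcal K\subset(0,1)^d$.*

*Proof.* The first two claims follow by taking $g=u$ and applying Lemma 1.2. For the third, let $t=\min(\beta-s,s)$. Take $\chi,\tilde\chi\in C_c^\infty((0,1)^d)$ with $\tilde\chi=1$ near the support of $\chi$. Lemma 1.1 and interpolation give, for $0\le q\le s$,
$$\|\chi g\|_a\le C\|g\|_a,\qquad\|\chi g\|_{H^{s-q}}\le C\lambda^{-1/2}h^q\|\chi g\|_a.\tag{4}$$
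Let $\mathsf P$ be the Fourier multiplier $(m^2+|\xi|^2)^s$. Then
$$\|\chi u\|_a^2=-\lambda\langle b_0,\chi^2u\rangle_m+\lambda\langle(\mathsf P\chi-\chi\mathsf P)\tilde\chi u,\chi u\rangle_{L^2}-\lambda\langle(1-\tilde\chi)u,\chi^2u\rangle_m.$$
The first term is at most $C\lambda\|\chi u\|_{H^{s-t}}$. The second is at most $C\lambda\|\tilde\chi u\|_{H^{s-1}}\|\chi u\|_{H^s}$, by Young's inequality and
$$|\mathsf P(\xi)-\mathsf P(\xi')|\le C(1+|\xi-\xi'|)^{2s}(1+|\xi|)^s(1+|\xi'|)^{s-1}.$$

For the third term we build a multiplier $\mathsf Q$ whose kernel has small support and which satisfies $|\mathsf P-\mathsf Q|\le C\mathsf P^{1/2}$. Remove from $\mathsf P$ a smooth cutoff at low frequencies. The high-order derivatives of what remains are integrable uniformly in $m$, so its kernel is integrable away from the origin, uniformly in $m$. Smoothly truncating this kernel to a small ball gives $\mathsf Q_1$ with $|\mathsf P-\mathsf Q_1|\le C$. Take $\mathsf Q=\mathsf Q_1(1-\hat\varphi)^{\lceil s\rceil}$, where $\varphi$ is a mollifier with small support. Then $|\mathsf Q|\le C|\xi|^s$ for $|\xi|\le1$ and $|\mathsf P-\mathsf Q|\le C$ for $|\xi|\ge1$, as required.

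The functions $\mathsf Q(\chi^2u)$ and $(1-\tilde\chi)u$ have disjoint supports, so we may replace $\mathsf P$ by $\mathsf P-\mathsf Q$. The third term is thus at most $C\lambda|(1-\tilde\chi)u|_m\|\chi u\|_{L^2}\le C\lambda\|\chi u\|_{L^2}$.

By (4), these bounds give $\|\chi u\|_a\le C\lambda^{1/2}h^t+Ch\|\tilde\chi u\|_a$. Iterating over $\lceil t\rceil$ nested cutoffs yields $\|\chi u\|_a\le C\lambda^{1/2}h^t$. In Case F, $\lambda\asymp1$ and $t>0$. In Case L, $\lambda\asymp h^{-d}$ and $t>d/2$. So $\|\chi u\|_a\to0$, and Lemma 1.2 finishes the proof. ∎

The logarithm of $l^{2\alpha}(2\alpha/l^2+|\xi|^2)^s$ has a bounded derivative in $\log l$. For $\delta=|\log(l/l')|\le1$, the forms at $l$ and $l'$ therefore differ by a factor $1+O(\delta)$, and
$$\|G_x^l-G_x^{l'}\|_a\le C\sigma\delta,\qquad\|u^l-u^{l'}\|_a\le C\lambda^{1/2}\delta.\tag{5}$$
Let $Z(x)=\epsilon(G_x)$, and let $W$ be a centered GP with covariance $G$. By Hoeffding's lemma, $\epsilon(g)$ is conditionally sub-Gaussian with scale $C\|g\|_a$. Lemma 1.2, (5) and Dudley's inequality then give, with probability tending to one,
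$$\sup_{\mathcal X}|Z|\le C\sigma\sqrt{\log n}\quad\text{simultaneously for all }l\text{ with }h\le1.\tag{6}$$
For each $l$, the same bound holds for $W$ with probability at least $1-1/n$.

With $\Delta=B-b_0$, the log-likelihood ratio is
$$\mathcal L(B)=\epsilon(\Delta)-\tfrac12\sum_iw_i\Delta(X_i)^2-\mathcal R,\qquad\mathcal R=\sum_iD_i\mathcal R_i(\Delta(X_i)),$$
where $\mathcal R_i(0)=0$ and $|\mathcal R_i'(y)|\le y^2$. Let $\tilde\Pi$ be the posterior given $l$ when $\mathcal R$ is deleted. Completing the square shows that $\Delta$ is distributed as $u+Z+W$ under $\tilde\Pi$. Let $h_*=n^{-1/(2s+d)}$.

**Lemma 3.** *Fix $R<\infty$. Uniformly over $l$ with $h\le Rh_*$,*
$$\|\Pi_n(\cdot\,|\,l)-\tilde\Pi\|_{TV}=o_P(1),\qquad\log\int e^{-\mathcal R}d\tilde\Pi=o_P(h^{-d}).$$

*Proof.* In this range $\lambda\le Ch^{-d}$. By Lemma 2, $\sum_iD_iu(X_i)^4\le Ch^{2\alpha}\lambda$. On the event (6), therefore,
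$$\eta:=\int\sum_iD_i\Delta(X_i)^4\,d\tilde\Pi\le C(h^{2\alpha-d}+n\sigma^4\log^2n)\to0.$$
Let $t=\eta^{1/6}$ and $\mathcal C_t=\{\sum_iD_i\Delta(X_i)^4\le t^4\}$. Markov's inequality gives $\tilde\Pi(\mathcal C_{t/3})\to1$.

On the convex set $\mathcal C_t$, $\mathcal R$ is $t^2$-Lipschitz in the vector $(\Delta(X_i))_{D_i=1}$, whose covariance under $\tilde\Pi$ is at most $CI$. Extend $\mathcal R$ from $\mathcal C_t$ to a $t^2$-Lipschitz function and apply Gaussian concentration. This gives a number $\zeta>0$ such that
$$|\zeta\,\Pi_n(A|l)-\tilde\Pi(A)|\le Ct^2\quad\text{for all measurable }A\subseteq\mathcal C_t.$$
In particular, $\Pi_n(\mathcal C_t|l)/q\to1$, where $q=\Pi_n(\mathcal C_{t/3}|l)$.

A log-concave probability $\mu$ and a symmetric convex set $A$ satisfy $1-\mu(3A)\le(1-\mu(A))^2$ (Lovász and Simonovits, 1993; Guédon, 1999). The posterior given $l$ is log-concave, so $\Pi_n(\mathcal C_t|l)\ge q(2-q)$. Hence $q\to1$ and $\zeta\to1$, which proves the first claim.

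It follows that $e^{-\mathcal R}/\int e^{-\mathcal R}d\tilde\Pi\in[1/2,2]$ with $\tilde\Pi$-probability tending to one. By Markov's inequality, $|\log\int e^{-\mathcal R}d\tilde\Pi|\le\log2+2\int|\mathcal R|d\tilde\Pi$. By Cauchy–Schwarz, $\int|\mathcal R|d\tilde\Pi\le C(\eta h^{-d}\log n)^{1/2}$. ∎

## Appendix B. Proofs of Main Results

Symbols such as $u$, $Z$ and $W$ now denote vectors over $k$. Let $l_n$ be the fixed length-scales in Case F and those of Proposition 2 in Case L. That proposition is proved in Appendix C, using only Appendix A.

Whether $l$ is plugged in or drawn, we may restrict attention to $|\log(l_k/l_{n,k})|\le\delta_n$ for some $\delta_n\to0$. Every component then has $h\asymp h_n$. By Lemma 3, we may take $\Delta=u+Z+W$. Stochastic orders refer to the joint law of the data and the draw. By Markov's inequality, a term that is $o_P(1)$ under this law tends to zero in posterior probability.

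By Lemma 2 and (6), for each compact $\mathcal K\subset(0,1)^d$, with probability tending to one,
$$\sup_{\mathcal X}|\Delta|=o(1),\qquad\sup_{\mathcal K}|u|=o(\sigma_n),\qquad\sup_{\mathcal X}(|Z|+|W|)\le C\sigma_n\sqrt{\log n}.\tag{7}$$
Let $Z^0$ denote $Z$ at $l_n$. If $\eta_n=o(h_n)$, then Lemma 1.2, (5) and Dudley's inequality give, for any point $z$ that depends only on the covariates,
$$\sup_{|x-z|\le\eta_n}\big(|Z(x)-Z^0(z)|+|W(x)-W(z)|\big)=o_P(\sigma_n).\tag{8}$$
Finally, for $z$ in a compact subset of $\operatorname{int}\mathcal X_0$ and any $j,\gamma$, there is $x\in\mathcal X_n$ with
$$|x-z|\le2\varrho_n,\qquad F_j(x,\gamma)\le F_j(z,\gamma)+C\varrho_n^2.\tag{9}$$
Indeed, the half-space $\{x:\nabla_xF_j(z,\gamma)'(x-z)\le0\}$ contains a closed ball of radius $\varrho_n$ touching $z$, and this ball meets $\mathcal X_n$. Under Assumption 3 we may assume $\varrho_n^2=o(\sigma_n)$.

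### B.1. Proof of Theorem 1 and Related Results.

Let $\bar\sigma_n=\sigma_n\log n$ and $\eta_n=\bar\sigma_n^{1/\nu}\log n$.

**Lemma 4.** *Suppose contact has order at most $\nu$. Let $e_j(x,\gamma)$ be perturbations, depending on $n$, such that:*

1. *$\sup|e_j|\to0$, and $|e_j|\le\bar\sigma_n$ for $x$ in a fixed neighborhood of the $z_r$;*
2. *$e_{j_r}(x,\gamma)=\bar e_r+o(\sigma_n)$ uniformly over $|x-z_r|\le\eta_n$ and $\gamma$ in any shrinking neighborhood of $\gamma^*$, where $\bar e_r=O(\sigma_n)$.*

*Then $\sup\{v'\gamma:\gamma\in\Gamma,\ F+e\ge0\text{ on }\mathcal X_n\}=\theta_0+\sum_r\mu_r\bar e_r+o(\sigma_n)$.*

*Proof.* Fix $\varepsilon>0$. Call $(x,j)$ *near* if $j=j_r$ and $|x-z_r|\le\eta_n/2$ for some $r$.

For the lower bound, choose $\zeta=O(\sigma_n)$ with $\nabla_r'\zeta=-\bar e_r+\varepsilon\sigma_n$ for all $r$. At near pairs, $(F_j+e_j)(x,\gamma^*+\zeta)\ge\varepsilon\sigma_n-o(\sigma_n)$. At other pairs, $F_j(x,\gamma^*)>2\bar\sigma_n$ by Definition 1, and $F_j(x,\gamma^*)\ge c$ outside the fixed neighborhood. So $\gamma^*+\zeta$ is feasible for the perturbed program. Its value is $\theta_0+\sum_r\mu_r(\bar e_r-\varepsilon\sigma_n)$.

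For the upper bound, let $\gamma$ be feasible for the perturbed program, with $v'\gamma\ge\theta_0-\bar\sigma_n$. Then $F(\cdot,\gamma)\ge-o(1)$ on $\mathcal X_0$, so $\gamma\to\gamma^*$. Thus $F(\cdot,\gamma)\ge c$ away from the $z_r$, and (9) gives $F(\cdot,\gamma)\ge-2\bar\sigma_n$ on all of $\mathcal X_0$. At pairs that are not near, $F_j(x,\gamma)>2\bar\sigma_n$ by Definition 1. At near pairs, (9) and $\varrho_n=o(\eta_n)$ give $F_{j_r}(x,\gamma)\ge-\bar e_r-o(\sigma_n)$.

Choose $\zeta=O(\sigma_n)$ with $\nabla_r'\zeta=\bar e_r+\varepsilon\sigma_n$. Then $\gamma+\zeta\in\Gamma_I(p_0)$, so $v'\gamma\le\theta_0+\sum_r\mu_r(\bar e_r+\varepsilon\sigma_n)$. ∎

*Proof of Theorem 1.* Step 1 proves Part 1. Steps 2 and 3 prove Part 2.

**Step 1.** Since $\nu<\bar\alpha$, we have $\eta_n=o(h_n)$. By (7) and (8), Lemma 4 applies to $e_j(x,\gamma)=f_j(x,B(x),\gamma)-F_j(x,\gamma)$, with $\bar e_r=\dot f_{j_r}(z_r,\gamma^*)'(Z^0+W)(z_r)$. Thus
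$$\theta_n(p)=\theta_0+\dot\theta(Z^0)+\dot\theta(W)+o_P(\sigma_n).\tag{10}$$
Taking $e=0$ gives $\theta_n(p_0)=\theta_0+o_P(\sigma_n)$.

Write $\dot\theta(g)=\sum_{k,z}t_{k,z}g_k(z)$, with $z$ ranging over the distinct $z_r$. Let $\sigma_{n,k}$ be the value of $\sigma$ at $l_{n,k}$, and set
$$\varsigma_n^2=\sum_{k,z}t_{k,z}^2\,\sigma_{n,k}^2\,\phi_{\omega_k(z)}(0)\asymp\sigma_n^2.$$
By Lemma 1.4, $G(z,z')=g_z(z')+o(\sigma_n^2)$, and $\phi_\omega$ vanishes at infinity. Given the data and $l$, $\dot\theta(W)$ is therefore centered normal with variance $(1+o(1))\varsigma_n^2$.

Lemma 1.4 also gives $Z_k^0(z)=\epsilon_k(g_{k,z})+o_P(\sigma_n)$. Up to $o_P(\sigma_n)$, then, $\dot\theta(Z^0)$ is a sum of i.i.d. centered terms bounded by $C\sigma_n^2$. By (2), its variance is
$$n\sum_k\int\omega_k\Big(\sum_zt_{k,z}g_{k,z}\Big)^2=(\alpha/s+o(1))\,\varsigma_n^2.$$
Lindeberg's theorem gives $\dot\theta(Z^0)/\varsigma_n\Rightarrow N(0,\alpha/s)$. By (10), the posterior is asymptotically normal and $\bar\theta_n(\tau)=\theta_0+\dot\theta(Z^0)+\varsigma_nz_{1-\tau}+o_P(\sigma_n)$. Part 1 follows, because $\hat\theta_n=\bar\theta_n(1/2)$.

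**Step 2.** Let $x_1,\dots,x_N$ be $h_n$-separated points, and let $a_r$ be vectors with $c\le|a_r|\le C$. All of these depend only on the covariates. We use a standard consequence of a net argument on the sphere: if all unit linear combinations of a random vector in $\mathbb R^N$ are sub-Gaussian with scale $C\sigma_n$, its squared norm is at most $C'N\sigma_n^2$ outside an event of probability $e^{-N}$. By Lemma 1.3, for each fixed $l$,
$$\sum_r|Z(x_r)|^2\le CN\sigma_n^2\quad\text{outside an event of probability }Ke^{-N}.\tag{11}$$

By the same lemma, the covariance of $(a_r'W(x_r))_r$ lies between $c^2\sigma_n^2I$ and $C\sigma_n^2I$. Write this vector as $W'+c\sigma_n\zeta$, where $\zeta\sim N(0,I)$ is independent of the Gaussian vector $W'$. Outside an event of probability $e^{-N}$, $|W'|^2\le CN\sigma_n^2$. If the bound in (11) also holds, then $a_r'Z(x_r)+W_r'\le C\sigma_n$ for at least $N/2$ indices. Hence, given data that satisfy this bound, for all $t\ge0$,
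$$\Pr\big(a_r'(Z+W)(x_r)\ge-t\sigma_n\text{ for all }r\big)\le e^{-N}+\Phi(C(1+t))^{N/2}.\tag{12}$$

**Step 3.** Let $\delta=\kappa\sigma_n\sqrt{\log n}$. By (7) and compactness, any $\gamma\in\Gamma_{n,I}(p)$ with $v'\gamma\ge\theta_0-\delta$ lies in $\mathcal U$ for large $n$. Take a $\delta$-net of $\{\gamma\in\mathcal U:v'\gamma\ge\theta_0-\delta\}$ with at most $n^C$ elements.

Fix $\gamma$ in the net. Since $\nu>\bar\alpha$, the ratio $\delta^{1/\nu}/h_n$ grows polynomially. The connected set of Definition 2 therefore contains $N=\lfloor n^{c_1}\rfloor$ points that are $2h_n$-separated, where $c_1>0$ does not depend on $\kappa$. By (9), we obtain $h_n$-separated points $x_r\in\mathcal X_n$ with $F_j(x_r,\gamma)\le C\delta$.

If $\Gamma_{n,I}(p)$ has a point within $\delta$ of $\gamma$, then (7) and a Taylor expansion give
$$\dot f_j(x_r,\gamma)'(Z+W)(x_r)\ge-C\delta\quad\text{for all }r,$$
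with $C$ free of $\kappa$. For small $\kappa$, the right side of (12) is then at most $\exp(-n^{c_1/2})$ for large $n$.

The bound in (11) holds, with probability tending to one, simultaneously over the net and over a grid of mesh $1/n$ in $\log l$. It extends to all $l$ under consideration because (5) gives $|Z^l-Z^{l'}|\le C\sqrt n\,\sigma_n|\log(l/l')|$. A union bound over the net proves Part 2. The version for $\theta_n(p_0)$ follows from $\theta_n(p_0)\ge\theta_0$. ∎

*Proof of Corollary 1.* Apply Part 2 to $v$ and $-v$. With posterior probability tending to one, every $\gamma\in\Gamma_{n,I}(p)$ has both $v'\gamma<\theta_0$ and $v'\gamma>\theta_0$. ∎

*Proof of Corollary 2.* For $\bar\alpha\ne2$, combine Theorem 1 and Proposition 1. For $\bar\alpha=2$, fix $z\in\operatorname{int}\mathcal X_0$ and $\varepsilon>0$. Take $\Gamma=[-1,1]$, $v=1$ and
$$f(x,b,\gamma)=\Lambda(b_1)-p_{0,1}(x)+\varepsilon|x-z|^2-\gamma.$$
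This model is regular, with $\theta_0=0$. Since $\sigma_n=h_n^2$, the region $\{F(\cdot,0)\le\sigma_n\}$ is a ball of radius $h_n/\sqrt\varepsilon$. With probability tending to one, it contains $N=\lfloor c/\sqrt\varepsilon\rfloor$ points of $\mathcal X_n$ that are $h_n$-separated.

On the event (7), $\theta_n(p)\ge0$ implies the event in (12) with $t=2$. By (8), it suffices to apply (11) at $l_n$. For small $\varepsilon$ the right side of (12) is below $\tau/2$, so $\limsup_nP(\bar\theta_n(\tau)\ge0)\le Ke^{-N}$. Let $\varepsilon\downarrow0$. ∎

### B.2. Proof of Theorems 2 and 3.

In Case L, Proposition 2 implies that the rounded posterior median equals the rounded value of $\log l_{n,k}$ with probability tending to one. After conditioning on the offset, we may treat the length-scales as nonrandom, with $h\asymp h_n$. The arguments of Section B.1 apply with these length-scales as $l_n$.

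*Proof of Theorem 2.* Take any sequence of models and points $\gamma\in\Gamma_I(p_0)$. In Case F, let $p_0$ vary as well. The estimates below use $p_0$ only through a bound on its $H^\beta$ norm, which keeps $\omega$ equicontinuous and bounded away from zero and infinity.

Step 1 makes the covariance depend only on the covariates. Step 2 bounds $\pi_n^\dagger$ below by a smooth function of $Z$. Step 3 replaces $Z$ by a Gaussian vector, and Step 4 treats the Gaussian case.

**Step 1.** Fix $k$, and let bars denote objects built with $\bar w$ in place of $w$, keeping $\epsilon$. View $\Delta$ as a vector over the sample points, and let $\mathsf D=\operatorname{diag}(w_i-\bar w_i)$. Then $d\tilde\Pi/d\bar\Pi\propto\exp(-\Delta'\mathsf D\Delta/2)$, and $G\le2\bar G$ by Lemma 1.1. The Gaussian log-Sobolev inequality gives
$$KL(\bar\Pi\|\tilde\Pi)\le\int\Delta'\mathsf D\bar G\mathsf D\Delta\,d\bar\Pi.$$
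Average the right side over $\epsilon$, given all $(X_i,D_i)$. The second moment matrix of $\Delta$ is then at most $\bar u\bar u'+C\bar G$. Given the covariates, the entries of $\mathsf D$ are independent, centered and bounded. Averaging over them gives the bound
$$\sum_i\bar G_{ii}\big(\bar u(X_i)^2+C\bar G_{ii}\big)\le C(\sigma^2\lambda+n\sigma^4)\to0.$$
By Pinsker's inequality and Lemma 3, $\|\Pi_n-\bar\Pi\|_{TV}=o_P(1)$.

From now on we condition on the covariates and drop the bars on $u$, $Z$ and $G$. Marginal standard deviations are $O(\sigma_n)$, so closeness in total variation gives $\hat B=b_0+u+Z+o_P(\sigma_n)$ uniformly. Hence we may take
$$B=b_0+u+Z+W,\qquad B^\dagger=b_0+u+Z-W+o_P(\sigma_n).\tag{13}$$
Here $Z=\sum_i\xi_i$, where the $\xi_i=(\epsilon_{ik}G^k_{X_i})_k$ are independent and centered. Its covariance $\Sigma$ is block diagonal, with blocks $G^k\operatorname{diag}(\bar w_k)G^k$. Thus $\Sigma\le G$.

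**Step 2.** Let $\iota=(x,j)$ index the inequalities that are not identically $+\infty$. If there are none, $\gamma$ is always accepted. Put
$$f_\iota(y)=f_j(x,(b_0+u+y)(x),\gamma),\qquad\ell_\iota(y)=\dot f_j(x,\gamma)'y(x)/\sigma_n,$$
and let $\iota(y)$ minimize $f_\iota(y)$. By Lemma 2, uniformly over $\iota$ and $\sup|y|\le\bar\sigma_n$,
$$f_\iota(y)=F_j(x,\gamma)+\sigma_n\ell_\iota(y)+o(\sigma_n),\qquad F_j(x,\gamma)\ge0.\tag{14}$$
Fix $\eta>0$ and a smooth $\varphi:\mathbb R\to[0,1]$ that is zero below $\eta$ and one above $2\eta$. Define
$$\pi_\eta(z)=E_W\,\varphi\big(\ell_{\iota(z+W)}(z-W)\big).$$
By (13) and (14), $\pi_n^\dagger(\gamma)\ge\pi_\eta(Z)-o_P(1)$.

**Step 3.** Restrict all functions to $\mathcal X_n\cup\{X_i\}$ and use the inner product defined by $G^{-1}$. Then $W$ is standard normal, $\ell_\iota$ has norm at most $C$, and $|\xi_i|\le C\sigma_n$. A shift of $W$ gives
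$$\pi_\eta(z+y)=E\Big[\varphi\big(\ell_{\iota(z+W)}(z-W+2y)\big)\,e^{\langle y,W\rangle-|y|^2/2}\Big].$$
The discontinuous selection no longer involves $y$. Each derivative at $y=0$ of order at most four is a finite sum of symmetrized tensors $E[\Xi\otimes\mathrm{He}_q(W)]$. Here $\Xi$ is a random tensor of norm at most $C_\eta$, and $\mathrm{He}_q$ is the Hermite tensor of order $q\le4$. By Bessel's inequality, these have Hilbert–Schmidt norm at most $\sqrt{q!}\,C_\eta$. For any $\psi\in C^4[0,1]$, the first four derivatives of $\Psi=\psi\circ\pi_\eta$ therefore have Hilbert–Schmidt norms bounded uniformly in $z$ and $n$.

Let $\tilde\xi_i$ be independent Gaussian vectors with the means and covariances of $\xi_i$, and let $\tilde Z=\sum_i\tilde\xi_i$. Form $Z_t$ by using $\xi_i$ with probability $t$ and $\tilde\xi_i$ otherwise, independently over $i$. Let $Z_t^{-i}$ omit the $i$th term, and put $\mathsf T=\sum_iE\xi_i^{\otimes3}$. Expanding to third order, and then replacing $Z_t^{-i}$ by $Z_t$,
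$$\frac d{dt}E\Psi(Z_t)=\sum_iE\big[\Psi(Z_t^{-i}+\xi_i)-\Psi(Z_t^{-i}+\tilde\xi_i)\big]=\tfrac16E\langle D^3\Psi(Z_t),\mathsf T\rangle+O(n\sigma_n^4).$$
Since $\sum_j\bar w_{jk}(G^k_{ij})^2\le G^k_{ii}\le C\sigma_n^2$ and $\bar w_{jk}\ge c$,
$$|\mathsf T|^2\le C\sum_{k,i,j}|G^k_{ij}|^3\le Cn\sigma_n^4\to0.$$
So $E\Psi(Z)-E\Psi(\tilde Z)\to0$. Taking $\psi$ to be a smooth step gives
$$P(\pi_n^\dagger(\gamma)\le\tau)\le q+o(1),\qquad q=\Pr(\tilde Z\in A),\quad A=\{z:\pi_\eta(z)\le\tau+\eta\}.\tag{15}$$

**Step 4.** Let $W_1\sim N(0,\Sigma)$ and $W_2\sim N(0,G-\Sigma)$ be independent of each other and of $\tilde Z$. Both $W_1+W_2$ and $W_1-W_2$ have the law of $W$. Put $U=\tilde Z+W_1$ and $V=\tilde Z-W_1$. Then $U$, $V$ and $W_2$ are independent.

Let $\iota_\pm=\iota(U\pm W_2)$. By minimality,
$$f_{\iota_+}(U+W_2)\le f_{\iota_-}(U+W_2),\qquad f_{\iota_-}(U-W_2)\le f_{\iota_+}(U-W_2).$$
The covariances of $\tilde Z,W_1,W_2$ are dominated by $G$, so $\sup|U\pm W_2|\le\bar\sigma_n$ with probability tending to one. Adding the two inequalities and using (14),
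$$\ell_{\iota_+}(W_2)+\ell_{\iota_-}(-W_2)\le o_P(1).$$
Choose the sign $e\in\{+,-\}$ that minimizes $\ell_{\iota_e}(eW_2)$. This minimum is at most $\eta$ with probability tending to one.

Let $T=\ell_{\iota_e}(V)$. The index $\iota_e$ is a function of $(U,W_2)$. Given these, $T$ is centered normal, and its variance is at least $c$ by Lemma 1.4 and (2). So $\Pr(|T|<3\eta)\le C\eta$.

Exchanging $\tilde Z$ and $W_1$ preserves the joint law, fixes $(U,W_2)$, and reverses the sign of $T$. Therefore
$$\Pr(\tilde Z\in A,\ W_1\in A,\ T\ge3\eta)\ge(q^2-C\eta)/2.$$
On this event, apart from a set of probability $o(1)$, we have $\ell_{\iota_e}(V-eW_2)\ge2\eta$. Summing over both signs,
$$\frac{q^2-C\eta}2-o(1)\le\sum_\pm E\big[\mathbf 1_A(\tilde Z)\,\varphi(\ell_{\iota_\pm}(V\mp W_2))\big]=2E[\mathbf 1_A(\tilde Z)\pi_\eta(\tilde Z)]\le2(\tau+\eta)q.$$
Hence $q\le4(\tau+\eta)+\sqrt{C\eta+o(1)}$, with $C$ free of $\eta$. Substitute this into (15) and let $\eta\downarrow0$. ∎

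*Proof of Theorem 3.* By Lemma 3, (13) also holds with the original weights. If a draw accepts $\gamma$, then for every $x\in\mathcal X_n$ and $j$,
$$f_j(x,B(x),\gamma)\ge f_{j^*}(x^*,B(x^*),\gamma)-f_{j^*}(x^*,B^\dagger(x^*),\gamma).\tag{16}$$
With probability tending to one, the bounds (7) hold with posterior probability above $1-\tau$. Each $\gamma\in C_n(\tau)$ is then accepted by some draw that satisfies them, and (16) gives Part 1.

For Part 2, let such a draw accept $\gamma$, with $v'\gamma\ge\theta_0-\bar\sigma_n$. As in Lemma 4, $\gamma\to\gamma^*$ and $F(\cdot,\gamma)\ge-2\bar\sigma_n$ on $\mathcal X_0$. The point $\gamma+2\bar\sigma_nv$ is outside $\Gamma_I(p_0)$, so by (9) some inequality on $\mathcal X_n$ has $F_j(x,\gamma)\le C\bar\sigma_n$. By minimality and (7), the same is true of $(x^*,j^*)$, with a larger $C$. Definition 1 then places it within $\eta_n$ of a binding pair.

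By (8), the right side of (16) is at least $2\min_r\dot f_{j_r}(z_r,\gamma^*)'W(z_r)-o_P(\sigma_n)$, uniformly over such $\gamma$. Subtract this quantity from the perturbation used for (10), and apply Lemma 4. Every accepted $\gamma$ satisfies $v'\gamma\le\Theta$, where
$$\Theta=\theta_0+\dot\theta(Z^0+W)-2\Big(\sum_r\mu_r\Big)\min_r\dot f_{j_r}(z_r,\gamma^*)'W(z_r)+o_P(\sigma_n).$$
This includes those with $v'\gamma<\theta_0-\bar\sigma_n$, since $\Theta=\theta_0+O_P(\sigma_n)$.

Thus $\Pi_n(\Theta\ge v'\gamma)\ge\tau-o_P(1)$ uniformly over $\gamma\in C_n(\tau)$, which gives the first claim. With one binding pair, $\Theta=\theta_0+\dot\theta(Z^0)-\dot\theta(W)+o_P(\sigma_n)$. By (10) and the symmetry of $W$, its posterior quantiles are within $o_P(\sigma_n)$ of those of $\theta_n(p)$. ∎

## Appendix C. Proof of Propositions

*Proof of Proposition 1.* For Part 1, apply the implicit function theorem. For $\gamma$ near $\gamma^*$, the function $F_{j_r}(\cdot,\gamma)$ has a local minimizer $z_r(\gamma)$ that is Lipschitz in $\gamma$. On a fixed neighborhood of $z_r$,
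$$F_{j_r}(x,\gamma)-F_{j_r}(z_r(\gamma),\gamma)\asymp|x-z_r(\gamma)|^2.\tag{17}$$
All remaining inequalities have slack at least $c$.

Choose $\zeta$ with $\nabla_r'\zeta=1$ for all $r$. If $\gamma$ is as in Definition 1, then it is near $\gamma^*$ and $\gamma+2\delta\zeta\in\Gamma_I(p_0)$. Quadratic growth gives $|\gamma-\gamma^*|\le C\sqrt\delta$, and (17) gives order at most 2.

If $\gamma$ is near $\gamma^*$ and $v'\gamma\ge\theta_0-\delta$, then $\gamma+2\delta v\notin\Gamma_I(p_0)$. So $F_j(x,\gamma)\le C\delta$ for some $(x,j)$, and hence $F_{j_r}(z_r(\gamma),\gamma)\le C\delta$ for some $r$. By (17), the ball of radius $\sqrt\delta$ about $z_r(\gamma)$ satisfies Definition 2.

In Part 2, the same argument gives $F_j(x,\gamma)\le C\delta$ at a point whose index is bounded away from its extreme values. That level set of the index contains a segment of fixed length in a fixed compact subset of $\operatorname{int}\mathcal X_0$. ∎

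*Proof of Proposition 2.* Fix $k$. Let $\mathcal M(l)$ be the logarithm of the prior mean of $e^{\mathcal L(B)}$ given $l$. Define
$$A=\phi_1(0)\int_{\mathcal X}\omega^{d/(2s)},\qquad J=\inf\{|g|_0^2:g\in H^s(\mathbb R^d),\ g=b_0\text{ on }\mathcal X\}.$$
Since $b_0$ is not a polynomial, $J\ge[b_0]_{\mathcal X}^2>0$. As a function of $b_0$, $J$ is convex and continuous on $H^s(\mathcal X)$, hence weakly lower semicontinuous. Therefore
$$g_n\to b_0\text{ in }L^2(\mathcal X)\quad\Longrightarrow\quad\liminf|g_n|_0^2\ge J.\tag{18}$$
Step 1 expands $\mathcal M$, Step 2 rules out large length-scales, and Step 3 concludes.

**Step 1.** We show that, for each fixed $R$, uniformly over $h\le Rh_*$,
$$\mathcal M(l)=-\frac\alpha dAh^{-d}-\frac J2nh^{2s}+o_P(h^{-d}).\tag{19}$$
Let $\mathsf K$ be the prior covariance matrix of $(\sqrt{w_i}B(X_i))_i$, and let $E_0=\min_g\{\sum_iw_i(g-b_0)(X_i)^2+\lambda|g|_m^2\}$. The minimum is attained at $b_0+u$. A Gaussian integral and Lemma 3 give
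$$\mathcal M(l)=-\tfrac12\log\det(I+\mathsf K)+\tfrac12\|Z\|_a^2+\epsilon(u)-\tfrac12E_0+o_P(h^{-d}).$$

For the determinant, write $\log\det(I+\mathsf K)=\int_0^1T_t\,dt/t$ with $T_t=\operatorname{tr}[t\mathsf K(I+t\mathsf K)^{-1}]$. This trace equals $\sum_iw_iG_{ii}$ at bandwidth $ht^{-1/(2s)}$ and the same $m$. By Lemma 1 and (2), $h^dT_t\to At^{d/(2s)}$ for fixed $t$, and $h^dT_t\le Ct^{d/(2s)}$ for $t\ge h^{2s}$. For smaller $t$, monotonicity and $\operatorname{tr}\mathsf K\le n$ give $T_t\le\min(C,nt)$, which contributes $O(\log n)$. Hence $\log\det(I+\mathsf K)=(2s/d)Ah^{-d}+o(h^{-d})$.

Next, $\|Z\|_a^2=\sum_{i,j}\epsilon_i\epsilon_jG_{ij}$ has conditional mean $T_1$ and variance at most $C\sum_{i,j}w_iw_jG_{ij}^2\le CT_1$. The term $\epsilon(u)$ is centered, with variance at most $C\lambda\le Ch^{-d}$. Apply Chebyshev's inequality on a grid of mesh $1/\log n$ in $\log l$, which has $O(\log^2n)$ points. Between grid points, $\|Z\|_a^2$ changes by a factor $1+o(1)$, and by (5) $\epsilon(u)$ changes by at most $C\|Z\|_a\lambda^{1/2}/\log n$. So $\|Z\|_a^2=Ah^{-d}+o_P(h^{-d})$ and $\epsilon(u)=o_P(h^{-d})$, uniformly.

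Finally, $E_0\le C\lambda$. If $\lambda\to\infty$, then $m\to0$ and $\limsup E_0/\lambda\le J$. Since $\int_{\mathcal X}u^2\le Ch^{2s}\to0$, (18) gives $\liminf E_0/\lambda\ge J$. Whether or not $\lambda$ diverges, $E_0=J\lambda+o(h^{-d})$. This proves (19).

**Step 2.** The function $\mathcal L$ is concave. Bounding it by its tangent at the posterior mode and integrating gives $\mathcal M(l)\le\sup_g\{\mathcal L(g)-\lambda|g|_m^2/2\}$. For all $h\ge Rh_*$, therefore,
$$\mathcal M(l)\le\sup_g\Psi(g),\qquad\Psi(g)=\mathcal L(g)-\tfrac12\lambda_R|g|_0^2,\qquad\lambda_R=R^{2s}h_*^{-d}.$$
Use the form $a$ with $h=Rh_*$ and $m=0$, and let $\Xi=\sup_y|\epsilon(y)|/\|y\|_a$. By Lemma 1.2, the conditional mean of $\Xi^2$ is at most $Ch^{-d}=CR^{-2s-d}\lambda_R$. The constants in this step do not depend on $R$.

On the ball $\|y\|_a\le C_1\lambda_R^{1/2}$, we have $\sup_{\mathcal X}|y|\le CC_1h^\alpha\to0$. For large $n$, it follows that $\mathcal L(b_0+y)\le\epsilon(y)-\frac14\sum_iw_iy(X_i)^2$ there, and
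$$\Psi(b_0+y)\le\Xi\|y\|_a-\tfrac14\|y\|_a^2+\tfrac12\lambda_R|b_0|_0^2.$$
If $\Xi\le\lambda_R^{1/2}$ and $C_1$ is a large constant, this is below $\Psi(b_0)$ on the boundary of the ball. By concavity, the supremum may be restricted to the ball. There, (18) gives $\Psi\le C_1\Xi\lambda_R^{1/2}-\lambda_R(J-o(1))/2$. By Markov's inequality, with probability at least $1-CR^{-2s-d}-o(1)$,
$$\sup_{h\ge Rh_*}\mathcal M(l)\le-JR^{2s}h_*^{-d}/4.\tag{20}$$

**Step 3.** The leading term in (19) has a unique, well-separated maximum at $h=(\alpha A/(sJ))^{1/(2s+d)}h_*$, where its value is of order $-h_*^{-d}$. For large $R$, the bound (20) is lower than this value by a multiple of $h_*^{-d}$. Define $l_n$ from the maximizer through $c_0l_n^{2\alpha}=nh^{2s}$, which gives the stated form.

Every fixed neighborhood of $\log l_n$ has prior mass at least $\exp(-C\log^2n)$, and $\log^2n=o(h_*^{-d})$. By (19) and (20), the posterior concentrates on such a neighborhood, outside an event of probability $CR^{-2s-d}+o(1)$. Let $R\to\infty$. ∎
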